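# Function-Space Regularization with Small Context Sets Recovers Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space regularization penalizes the outputs of a network through the inverse of the Neural Tangent Kernel (NTK) matrix. Chen et al. (2022) state that wide ReLU networks trained in this way approximate kernel ridge regression. Their theorem concerns the squared loss and the inverse of the full $N\times N$ matrix, whereas their algorithm inverts only a small random block. We prove the equivalence for the stochastic algorithm, with the analytic or the empirical kernel, and with the squared loss or any convex Lipschitz loss. When the block is damped, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2}\log(1/\varepsilon))$ context points and a centered network of width $\tilde O(\varepsilon^{-4})$. Neither quantity depends on the smallest kernel eigenvalue $\lambda_0$, and the width is only polylogarithmic in $N$. Our bound on the subsampling bias is sharp. For gradient flow on the exact objective, run to convergence, width $\tilde O(\varepsilon^{-4}+N^2/\lambda_0^2)$ suffices. We show that the factor $\lambda_0^{-2}$ is necessary there, so the earlier width condition needs correction.

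## 1. Introduction

A penalty on the weights of a network controls its predictions only indirectly. Chen et al. (2022) instead penalize $f(X)^\top\mathbf K^{-1}f(X)$, where $\mathbf K$ is the NTK matrix of the training inputs. Their Theorem 1 states that a sufficiently wide ReLU network minimizing the penalized squared loss is within $\varepsilon$ of kernel ridge regression at a given test point. The width is an unspecified polynomial. It depends on $\lambda_0=\lambda_{\min}(\mathbf K)$ only through $1/(\lambda_0+\zeta N)$, where $\zeta$ is the penalty coefficient.

The theorem does not cover the method as it is used. Each training step inverts the kernel only on a small random *context set*. The inverse of a block is very different from a block of the inverse, so the resulting gradient is biased, and a larger width does not remove the bias. The method is also used with classification losses, which that analysis excludes.

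We prove a guarantee in this setting. The main observation is that the averaged inverse block acts like a ridge-regularized inverse of the whole matrix. A monotonicity argument then compares the network with kernel gradient descent, without using the conditioning of $\mathbf K$.

**Contributions.** Theorem 1 proves the equivalence for stochastic training with context sets, at an explicit width that is polynomial in the depth. The bound can be made uniform over test points. Theorem 2 treats the exact objective trained to convergence. Theorem 3 shows that the context-size condition of Theorem 1 and the $\lambda_0$-dependence of Theorem 2 are sharp. It also gives a two-point counterexample to the width condition of Chen et al.

## 2. Preliminaries

The inputs $X=(x_1,\dots,x_N)$ are unit vectors in $\mathbb R^d$, and $\zeta\in(0,1]$. We assume one of the following:

- every loss $\ell_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, as are the logistic, hinge and absolute losses;
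- $\ell_i(u)=\frac12(u-y_i)^2$ with $|y_i|\le1$.

Write $\mathcal L(u)=N^{-1}\sum_i\ell_i(u_i)$. At a kink, $\ell_i'$ denotes a fixed subgradient. Norms are Euclidean for vectors and parameters, and operator norms for matrices.

### 2.1. Regularized Kernel Regression

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $K$ defined below, and let $\mathbf K=K(X,X)$. Our target is

$$f^*=\arg\min_{h\in\mathcal H}\ \mathcal L(h(X))+\tfrac\zeta2\|h\|_{\mathcal H}^2. \tag{1}$$

For the squared loss, $f^*=K(\cdot,X)(\mathbf K+\zeta NI)^{-1}y$, which is the predictor considered by Chen et al.

### 2.2. Networks and Their Tangent Kernels

With $\sigma(z)=\max(z,0)$, $g^0=x$, and $L$ hidden layers of width $m$, let

$$z^l=W^lg^{l-1},\qquad g^l=\sqrt{2/m}\,\sigma(z^l),\qquad F_\theta(x)=z^{L+1}\in\mathbb R .$$

All weights are trained, starting from independent standard Gaussians $\theta_0$. The predictor is

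$$f_\theta=\kappa\,(F_\theta-\chi F_{\theta_0}),\qquad \kappa\in(0,1],\quad\chi\in\{0,1\}.$$

The case $\chi=0$ with small $\kappa$ is the model of Arora et al. (2019), on which Chen et al. build. The case $\chi=1$ is the *centered* model (Chizat et al., 2019), where we may take $\kappa=1$.

Let $\mathcal J_\theta(x)$ be the convex hull of the backpropagated gradients of $F_\theta(x)$, with $\sigma'(0)\in\{0,1\}$ chosen separately at each unit. We write $J(x)$ for an element of this set and $J$ for the matrix with rows $J(x_i)$. At initialization we write $J_0(x)$ and $J_0$. The empirical NTK matrix is $JJ^\top$. The analytic NTK (Jacot et al., 2018; Arora et al., 2019) is

$$K(x,x')=\sum_{k=0}^{L}\cos\varphi_k\prod_{l=k}^{L-1}\Big(1-\frac{\varphi_l}\pi\Big). \tag{2}$$

Here $\varphi_0$ is the angle between $x$ and $x'$, and $\varphi_{l+1}=\mathcal T(\varphi_l)$, where $\cos\mathcal T(\varphi)=(\sin\varphi+(\pi-\varphi)\cos\varphi)/\pi$. In particular $K(x,x)=L+1$.

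## 3. Function-Space Regularization with Context Sets

Fix a context size $c\le N$, a damping level $\gamma\ge0$ and step sizes $\eta_k\ge0$.

**Algorithm 1.** At step $k$, let $u=f_{\theta_k}(X)$ and compute $J$ at $\theta_k$ with $\sigma'(0)=0$.

1. Independently of the past, draw a uniform mini-batch $\mathcal B$ of any fixed size and a uniform $c$-subset $\mathcal C$ of $\{1,\dots,N\}$. The two may be dependent, for example $\mathcal C\subset\mathcal B$.
2. Let $H$ be $\mathbf K$ (analytic version) or $JJ^\top$ (empirical version), with principal block $H_{\mathcal C}$. Form $\tilde H_{\mathcal C}$ either by adding $\gamma I$, or by *clipping*, which raises all eigenvalues below $\gamma$ to $\gamma$.
3. Set $\theta_{k+1}=\theta_k-\kappa^{-1}\eta_kG_k$, where

$$G_k=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\ell_i'(u_i)J(x_i)+\zeta J_{\mathcal C}^\top\tilde H_{\mathcal C}^{-1}u_{\mathcal C}. \tag{3}$$

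Up to normalization, the empirical version with $\gamma=0$ is the algorithm of Chen et al. As in their work, the kernel is not differentiated.

Let $t_k=\sum_{j<k}\eta_j$ and assume $T=\sum_k\eta_k<\infty$. This covers finite runs and geometrically decaying schedules. Define

$$\mu=\frac{\gamma+2(L+1)\mathbf 1_{c<N}}{c},\qquad \nu=\frac{\max(\gamma,\lambda_0)}{c},\qquad \Pi=\frac{(L+1)(1+T)}{\zeta}\log\frac{8mN}{\delta}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $\nu>0$, and suppose that*

*(i) $\mu T\le\zeta\varepsilon^2/2$;*

*(ii) $\sum_k\eta_k^2\le\Pi^{-C_0}\varepsilon^2$;*

*(iii) $\kappa^2m\ge\Pi^{C_0}(\varepsilon^{-4}+\varepsilon^2\nu^{-3})$ and $(1-\chi)\kappa\le\Pi^{-C_0}\varepsilon\min(\varepsilon,\sqrt\nu)$.*

*Then for either version of Algorithm 1 and every unit vector $x$, with probability at least $1-\delta$, the parameters converge and*

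$$|f_{\theta_k}(x)-f^*(x)|\le\frac{L+1}{\zeta}e^{-\zeta t_k}+2\sqrt{L+1}\,\varepsilon\qquad\text{for all }k\le\infty. \tag{4}$$

*If $\Pi$ is replaced by $d\Pi$, then (4) holds simultaneously for all unit vectors $x$.*

**Proof.** See Appendix A.4. ∎

### 3.1. Context Size and Width

**Corollary 1.** *Choose*

$$T=\frac1\zeta\log\frac{L+1}{\zeta\varepsilon},\qquad c\ge\min\Big\{N,\frac{8(L+1)T}{\zeta\varepsilon^2}\Big\},\qquad\gamma=\frac{c\,\zeta\varepsilon^2}{4T},$$

*with step sizes satisfying (ii). For an absolute constant $C$, suppose that $\kappa^2m\ge\Pi^C\varepsilon^{-4}$ and $(1-\chi)\kappa\le\Pi^{-C}\varepsilon^2$. Then for every unit vector $x$, with probability at least $1-\delta$,*

$$|f_{\theta_\infty}(x)-f^*(x)|\le3\sqrt{L+1}\,\varepsilon .$$

**Proof.** These choices give (i) and $\nu\ge\zeta\varepsilon^2/(4T)$. Apply Theorem 1. ∎

The corollary holds for every dataset, including one with repeated inputs. The context size it requires is bounded independently of $N$, $d$ and $\lambda_0$.

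Theorem 1 also covers the undamped algorithm. One can take $\gamma=0$ directly when $\lambda_0>0$. Alternatively, suppose a run has $n$ steps and $\Pr(\lambda_{\min}(\mathbf K_{\mathcal C})<4\gamma)\le\delta/n$. By (12) below, clipping at level $\gamma$ then never takes effect, except with additional probability $\delta$. So even without damping, only the conditioning of a typical block matters.

### 3.2. Training the Exact Objective to Convergence

Assume $\lambda_0>0$. The objective in the theorem of Chen et al., and its gradient flow, are

$$\Phi(u)=\mathcal L(u)+\tfrac\zeta2u^\top\mathbf K^{-1}u,\qquad \kappa\dot\theta=-J^\top\nabla\Phi(f_\theta(X)). \tag{5}$$

A solution is an absolutely continuous curve that satisfies (5) at almost every time, for some $J(x_i)\in\mathcal J_\theta(x_i)$.

**Theorem 2.** *Suppose also that each $\ell_i'$ is 1-Lipschitz. Let $\bar\zeta=\min(1,\zeta+\lambda_0/N)$ for the squared loss and $\bar\zeta=\zeta$ otherwise, and let $\bar\Pi=(L+1)\bar\zeta^{-1}\log(8mN/\delta)$. There is an absolute constant $C$ such that, if $\varepsilon,\delta\in(0,1)$ and*

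$$\varepsilon^2\le\lambda_0/N,\qquad\kappa^2m\ge\bar\Pi^{C}\varepsilon^{-4},\qquad(1-\chi)\kappa\le\bar\Pi^{-C}\varepsilon^2,$$

*then for every unit vector $x$, with probability at least $1-\delta$, every solution of (5) converges and*

$$|f_{\theta_\infty}(x)-f^*(x)|\le2\sqrt{L+1}\,\varepsilon .$$

*Replacing $\bar\Pi$ by $d\bar\Pi$ makes the bound uniform in $x$.*

**Proof.** See Appendix A.5. ∎

Thus a centered network reaches any accuracy $\varepsilon$ at width $\bar\Pi^{O(1)}(\varepsilon^{-4}+N^2/\lambda_0^2)$.

## 4. Related Work

**Function-space regularization.** Benjamin et al. (2019) and Bietti et al. (2019) regularize networks through function norms. The closest work is Chen et al. (2022), who introduced the penalty and the context-set algorithm studied here. Whittle et al. (2026) characterize the same quadratic form axiomatically, assuming a well-conditioned Jacobian. We know of no earlier proof that context-set training recovers (1).

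**Networks and regularized kernel methods.** Hu et al. (2020) and Lee et al. (2020) relate parameter penalties to kernel ridge regression. For smooth activations and a fixed dataset, Plenk et al. (2026) prove linearization at rate $\tilde O(m^{-1/2})$ for a broad class of convex objectives. For deep ReLU networks and the unregularized squared loss, Zhou et al. (2026) obtain error $m^{-1/6}$ without eigenvalue assumptions, which corresponds to width $\varepsilon^{-6}$. These results do not involve a subsampled inverse kernel. Our initialization estimates use the sparse-vector method of Allen-Zhu et al. (2019), the Gaussian conditioning of Arora et al. (2019), and angle tracking as in Buchanan et al. (2021).

**Subsampled kernel methods.** Bach (2013) analyzes Nyström approximation, and Rathore et al. (2024) bound expected block projections. Filipovic and Tissot-Daguette (2026) compare a kernel solution with a reweighted subsample. Our Lemma 1 uses the same reweighting, together with a second-moment formula familiar from coordinate descent (Richtárik and Takáč, 2016). Our comparison of trajectories is modeled on the classical estimate for Yosida approximations of monotone flows (Brezis, 1973).

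## 5. Lower Bounds

At infinite width, Algorithm 1 with the squared loss becomes the recursion

$$\hat h_{k+1}=\hat h_k-\eta_k\Big[\frac1{|\mathcal B|}\sum_{i\in\mathcal B}(\hat h_k(x_i)-y_i)K(\cdot,x_i)+\zeta K(\cdot,X_{\mathcal C})\tilde{\mathbf K}_{\mathcal C}^{-1}\hat h_k(X_{\mathcal C})\Big],\qquad\hat h_0=0 .$$

**Theorem 3.** *Consider the squared loss.*

*(a) Let $\zeta T\ge2$ and $c\zeta\ge L+1$. There are a dataset and a unit vector $x$ such that, for every $\gamma\ge0$ and every schedule of total length $T$,*

$$\mathbb E\,\hat h_\infty(x)-f^*(x)\ge2^{-L-5}\sqrt{T/(\zeta c)} .$$

*(b) Fix $\zeta$ and let $L=1$. Take the two inputs $x_\pm=(\cos\vartheta,\pm\sin\vartheta)$ with labels $\pm1$, and let $\vartheta\to0$, so that $\lambda_0\sim2\vartheta/\pi$. Suppose that*

$$\kappa^2m\to\infty,\qquad\kappa^2m\lambda_0^2\to0,\qquad(1-\chi)\kappa\to0 .$$

*With probability tending to one, every solution of (5) converges to a global minimizer. At $e_2=(0,1)$,*

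$$f_{\theta_\infty}(e_2)-f^*(e_2)\to\frac1{2\pi\zeta}\quad\text{in probability.}$$

**Proof.** See Appendix A.6. ∎

By (a), at fixed depth a bias below $\varepsilon$ requires $c\gtrsim T/(\zeta\varepsilon^2)$ in the worst case, even at infinite width. This matches condition (i).

By (b) and Theorem 2, the width threshold for a centered network on the two-point example is $\lambda_0^{-2}$, up to logarithms. In that example $N$, $L$ and $1/(\lambda_0+\zeta N)$ stay bounded. The width condition in Theorem 1 of Chen et al. is therefore insufficient, whether the initial output is made small by scaling or by centering. Corollary 1 obtains the intended independence from $\lambda_0$ by using damping and a summable schedule.

## 6. Conclusion

Training with small damped context sets recovers the regularized NTK predictor on every dataset, at a width that does not depend on the conditioning of the kernel. Minimizing the exact objective to convergence can instead require width of order $\lambda_0^{-2}$. We have not shown that the exponent in $\varepsilon^{-4}$, or the factor $N^2$ in Theorem 2, is optimal.

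---

# Supplementary Material

## A. Proofs and Derivations

In A.1–A.5, $C$ denotes an absolute constant and $P$ denotes a quantity $\Pi^{O(1)}$. Both may change between occurrences. Neither depends on $C_0$ or on the large absolute constant $C_1$ introduced next. Put

$$a=1/\zeta,\qquad\rho=\Pi^{-C_1}\min(\varepsilon,\sqrt\nu),\qquad s=\lceil\rho^2m\rceil .$$

For $C_0\ge8C_1$, condition (iii) gives

$$\kappa\sqrt m\ge\Pi^{C_1}\varepsilon\rho^{-3}\ge\Pi^{C_1}\rho^{-2},\qquad(1-\chi)\kappa\le\rho\varepsilon. \tag{6}$$

Let $Z$ be a finite set of unit vectors containing the training inputs, with $\log(|Z|/\delta)\le P$. The lemmas use $a$ only through the bound $a\le\Pi$.

### A.1. The Averaged Inverse

For fixed $H$, define the symmetric matrix $A$ by

$$\|u\|_A^2=u^\top Au=\mathbb E_{\mathcal C}\,u_{\mathcal C}^\top\tilde H_{\mathcal C}^{-1}u_{\mathcal C}.$$

**Lemma 1.** *Let $H=VV^\top$ have diagonal entries at most $2(L+1)$, and let every $\tilde H_{\mathcal C}$ be invertible. Then $V^\top AV\preceq I$, and for all $v,\alpha\in\mathbb R^N$,*

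$$|v^\top(I-AH)\alpha|\le\sqrt{\mu N}\,\|\alpha\|\,\|v\|_A .$$

**Proof.** Both forms of damping satisfy $H_{\mathcal C}\preceq\tilde H_{\mathcal C}\preceq H_{\mathcal C}+\gamma I$. The first inequality gives $V_{\mathcal C}^\top\tilde H_{\mathcal C}^{-1}V_{\mathcal C}\preceq I$. Hence $V^\top AV\preceq I$ and $HAH\preceq H$.

For $w\in\mathbb R^N$, let $\hat w_i=(N/c)w_i\mathbf 1_{i\in\mathcal C}$. Completing the square gives

$$u_{\mathcal C}^\top\tilde H_{\mathcal C}^{-1}u_{\mathcal C}\ge2\hat w^\top u-\hat w^\top(H+\gamma I)\hat w .$$

We have $\mathbb E\hat w=w$ and $\mathbb E\|\hat w\|^2=(N/c)\|w\|^2$. If $c=N$, then $\hat w=w$. If $c<N$, put $q=\frac{N(c-1)}{c(N-1)}\in[0,1]$. Then

$$\mathbb E\,\hat w^\top H\hat w=q\,w^\top Hw+(N/c-q)\sum_iH_{ii}w_i^2 .$$

In both cases $u^\top Au\ge2w^\top u-w^\top(H+\mu NI)w$. Maximizing over $w$ gives $A^{-1}\preceq H+\mu NI$. Therefore

$$(I-AH)^\top A^{-1}(I-AH)=A^{-1}-2H+HAH\preceq\mu NI .$$

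The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2. Estimates near Initialization

All quantities in this paragraph are evaluated at $\theta_0$ and an input $x$. Let $D^l=\operatorname{diag}(\mathbf 1_{z^l>0})$, and let $U^l=\sqrt{2/m}\,W^l$ for $l\ge2$. Set

$$B^{l,k}=D^lU^l\cdots D^{k+1}U^{k+1},\qquad B^{k,k}=I,\qquad M^{l,k}=U^lB^{l-1,k}.$$

The backward vectors are $b^k=(M^{L+1,k})^\top$ and $\beta^k=D^kb^k$, with $\beta^{L+1}=1$. The $k$-th block of $J_0(x)$ is $\beta^k(g^{k-1})^\top$. With the convention $M^{l,l}D^l=I$, the derivative of $z^l$ in a parameter direction $\Delta$ is

$$\partial z^l[\Delta]=\sum_{k\le l}M^{l,k}D^k\Delta^kg^{k-1}.$$

Write $|v|_s$ for the largest Euclidean norm of $s$ coordinates of $v$.

**Lemma 2.** *With probability at least $1-\delta/4$, the following hold for all $x,x'\in Z$ and all layers.*

*(a) $\|U^l\|\le C$, $\frac12\le\|g^l\|\le2$, and $|F_{\theta_0}(x)|\le P$.*

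*(b) $\|B^{l,k}\|,\|M^{l,k}\|\le CL$ and $\|b^k\|_\infty\le P/\sqrt m$. Also $|p^\top M^{l,k}q|\le P\rho$ for $k<l\le L$ and all $s$-sparse unit vectors $p,q$.*

*(c) At most $s/2$ coordinates of a hidden vector $z^l$ satisfy $|z_j^l|\le\rho^2/16$.*

*(d) $\|\partial z^l(x)[J_0(x')]\|_\infty\le P/\sqrt m$ for $l\le L$.*

*(e) $|J_0(x)\cdot J_0(x')-K(x,x')|\le P/\sqrt m$.*

**Proof.** Union bounds over inputs, layers and coordinates cost a logarithm bounded by $P$. By (6), both $s$ and $m/L^2$ exceed any fixed $P$.

(a) Given the lower layers, $\|g^l\|^2/\|g^{l-1}\|^2$ is an average of $m$ independent subexponential variables of mean one. By Bernstein's inequality it equals $1+O(P/\sqrt m)$. The other two claims are standard Gaussian bounds.

(b) Fix $q$. Given the lower layers, $\|B^{l,k}q\|^2/\|B^{l-1,k}q\|^2$ is an average of variables $2\cdot\mathbf 1_{w\cdot g^{l-1}>0}(w\cdot\hat q)^2$, with $w$ Gaussian and $\hat q$ a unit vector. By the symmetry $w\mapsto-w$, their mean is at most one. Each ratio is therefore at most $1+1/L$, except with probability $e^{-m/(CL^2)}$.

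Split the coordinates into $O(L^2)$ blocks, small enough that a union bound over a $\frac12$-net of each block's unit sphere applies. The restriction of $B^{l,k}$ to each block has norm at most $2\sqrt e$. Hence $\|B^{l,k}\|\le CL$, and the same follows for $M^{l,k}$.

For fixed unit $p,q$, given the layers below $l$, the variable $p^\top M^{l,k}q$ is centered Gaussian with variance at most $CL^2/m$. Taking $l=L+1$ bounds $\|b^k\|_\infty$. Taking $\frac14$-nets of the $s$-sparse unit vectors, each of size at most $(9m)^s$, gives the sparse bound.

(c) Given the lower layers, the coordinates are independent, and each lies in the stated interval with probability at most $\rho^2/8$. The expected count is at most $s/8$. Apply Chernoff's bound.

(d) The vector $\nabla_\theta z_j^l(x)$ has norm at most $P$. It depends only on the hidden weights, and its output-layer block is zero. Hence

$$\partial z^l_j(x)[J_0(x')]=U^{L+1}D^L(x')\,\partial z^L(x')[\nabla_\theta z_j^l(x)] .$$

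Given the hidden weights, this is centered Gaussian with variance at most $P/m$.

(e) We first show that $0\le\mathcal T'\le1$. With $r=1-\varphi/\pi$, we have $\mathcal T'=r\sin\varphi/\sin\mathcal T$. The vector

$$(\cos\mathcal T,\ r\sin\varphi)=r(\cos\varphi,\sin\varphi)+(\sin\varphi/\pi,\ 0)$$

has norm at most one, which gives the claim.

Let $\hat\varphi_l$ be the angle between $g^l(x)$ and $g^l(x')$. Apply a fresh layer to two unit vectors at angle $\varphi$. The squared distance of the outputs is an average of variables with subexponential norm at most $C\varphi^2$. Its mean is $2-2\cos\mathcal T(\varphi)\ge\varphi^2/C$. So this distance and both output norms concentrate within $P/\sqrt m$.

The output angle lies in $[0,\pi/2]$, where it is a Lipschitz function of the chord. Thus $|\hat\varphi_l-\mathcal T(\hat\varphi_{l-1})|\le P/\sqrt m$. Since $\mathcal T$ is 1-Lipschitz, $|\hat\varphi_l-\varphi_l|\le P/\sqrt m$. Consequently $g^l(x)\cdot g^l(x')=\cos\varphi_l+O(P/\sqrt m)$.

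For the backward pass, let $\Gamma$ project onto the span of $g^k(x)$ and $g^k(x')$. Put $\hat U=U^{k+1}(I-\Gamma)+U'\Gamma$, where $U'$ is an independent copy of $U^{k+1}$. Condition on $U^{k+1}\Gamma$ and on all other layers. This fixes $D^k$ and $\beta^{k+1}$ at both inputs, and $\hat U$ is a Gaussian matrix independent of them. Moreover,

$$b^k=\hat U^\top\beta^{k+1}+\Gamma b^k-\Gamma\hat U^\top\beta^{k+1}.$$

The last term has norm at most $P/\sqrt m$, since $\Gamma$ has rank at most two. So does $\Gamma b^k$. Indeed, for a unit vector $q$ determined by the hidden weights, $q\cdot b^k=U^{L+1}B^{L,k}q$ is conditionally Gaussian with variance at most $P/m$. Bernstein's inequality now gives

$$\beta^k(x)\cdot\beta^k(x')=\tfrac2m\operatorname{tr}\big(D^k(x)D^k(x')\big)\ \beta^{k+1}(x)\cdot\beta^{k+1}(x')+O(P/\sqrt m).$$

By Hoeffding's inequality, the trace factor is $1-\varphi_{k-1}/\pi+O(P/\sqrt m)$. The limiting factors lie in $[0,1]$, so the errors add across layers. Summing the inner products of the gradient blocks gives (2), up to $P/\sqrt m$. ∎

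We work on this event from now on. Call $(\theta,\alpha)$ *admissible* if

$$\|\alpha\|\le a/\sqrt N\qquad\text{and}\qquad E:=\kappa(\theta-\theta_0)-J_0^\top\alpha\quad\text{satisfies}\quad\|E\|\le\varepsilon .$$

Note that then $\|\alpha\|_1\le a$.

**Lemma 3.** *Let $(\theta,\alpha)$ be admissible and $\Delta=\theta-\theta_0$. For $x\in Z$ and $J(x)\in\mathcal J_\theta(x)$,*

$$\|J(x)-J_0(x)\|\le P\rho, \tag{7}$$

$$\kappa|F_\theta(x)-F_{\theta_0}(x)-J_0(x)\cdot\Delta|+\kappa|(J(x)-J_0(x))\cdot\Delta|\le P\rho\varepsilon. \tag{8}$$

**Proof.** By convexity it suffices to treat one backpropagated gradient. Tildes denote quantities at $\theta$, and $\delta z^l=\tilde z^l-z^l$. Since $\|\Delta\|\le P/\kappa$, (6) gives $\omega:=\sqrt{2/m}\,\|\Delta\|\le\rho^2$. By Lemma 2(b,d), there is $R=P/\kappa$ such that

$$\|\partial z^l[\Delta]\|\le R/2,\qquad|\partial z^l[\Delta]|_s\le\varepsilon R/2\qquad(l\le L).$$

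Let $Q=CL\ge1$ be the operator norm bound of Lemma 2(b). Let $S^l=\{j:|z_j^l|\le|\delta z_j^l|\}$. The matrices $\tilde D^l$ and $D^l$ agree outside $S^l$.

*Forward pass.* Write $\sigma(\tilde z^k)-\sigma(z^k)=D^k\delta z^k+n^k$, so that $|n_j^k|\le|\delta z_j^k|\mathbf 1_{j\in S^k}$. With $q^k=\tilde g^k-g^k$, unrolling the layers gives

$$\delta z^l=\partial z^l[\Delta]+\sum_{k<l}M^{l,k}n^k+\sum_{k\le l}M^{l,k}D^k\Delta^kq^{k-1}. \tag{9}$$

We show by induction that

$$\|\delta z^l\|\le2LQR,\qquad|\delta z^l|_s\le\varepsilon R,\qquad|S^l|\le s. \tag{10}$$

Assume (10) below layer $l$. Then each $n^k$ in (9) is $s$-sparse with norm at most $\varepsilon R$, and $\|\Delta^kq^{k-1}\|\le4\omega LQR$. Hence

$$\|\delta z^l\|\le R/2+LQ\varepsilon R+4L^2Q^2\omega R,$$

$$|\delta z^l|_s\le\varepsilon R/2+LP\rho\varepsilon R+4L^2Q^2\omega R .$$

Since $\omega\le\rho\varepsilon$ and $\rho\le\Pi^{-C_1}$, the first two bounds in (10) follow. If more than $s/2$ coordinates of $\delta z^l$ exceeded $\rho^2/16$ in absolute value, then $|\delta z^l|_s\ge\rho^3\sqrt m/23$. By (6) this exceeds $\varepsilon R$, a contradiction. Lemma 2(c) now gives $|S^l|\le s$.

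At $l=L+1$, use $|b^k|_s\le P\rho$. The two sums in (9) are then at most $P\rho\varepsilon/\kappa$, which bounds the first term of (8).

For the second term, let $\dot z^l$ be the forward derivative at $\theta$ in direction $\Delta$, computed with the matrices $\tilde D^k$. Then $\dot z^{L+1}=J(x)\cdot\Delta$. The vectors $\dot z^l$ satisfy (9) with

$$n^k=(\tilde D^k-D^k)\dot z^k,\qquad q^k=\tilde g^k-g^k+\sqrt{2/m}\,\tilde D^k\dot z^k,\qquad q^0=0 .$$

The same induction and the same output estimate apply, with the same constants.

*Backward pass.* Unrolling the backward recursion gives

$$\tilde b^k-b^k=\sum_{l=k+1}^{L}(M^{l,k})^\top(\tilde D^l-D^l)\tilde b^l+\sqrt{2/m}\sum_{l=k+1}^{L+1}(B^{l-1,k})^\top(\Delta^l)^\top\tilde\beta^l .$$

Choose $Q'=P$ with $\|b^k\|\le Q'$ and $|b^k|_s\le Q'\rho$. Suppose that $\|\tilde b^l\|\le2Q'$ and $|\tilde b^l|_s\le2Q'\rho$ for $l>k$. Lemma 2(b) and $|S^l|\le s$ give

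$$\|\tilde b^k-b^k\|\le P\rho,\qquad|\tilde b^k-b^k|_s\le P\rho^2 .$$

This closes the downward induction and shows $\|\tilde\beta^k-\beta^k\|\le P\rho$. Also $\|\tilde g^k-g^k\|\le P/(\kappa\sqrt m)\le\rho$. Comparing the gradient blocks proves (7). ∎

### A.3. A One-Sided Comparison with Kernel Gradient Descent

Let $u=f_\theta(X)$. The mean of the direction $G$ in (3), and its kernel counterpart, are

$$\bar G=J^\top(\nabla\mathcal L(u)+\zeta Au),\qquad G^\circ=J_0^\top(\nabla\mathcal L(\mathbf K\alpha)+\zeta\alpha).$$

**Lemma 4.** *For an admissible pair and either choice of $H$, we have $\|G\|,\|G^\circ\|\le P$ and*

$$E\cdot(\bar G-G^\circ)\ge-\tfrac12\zeta a^2\mu-P\Pi^{-C_1}\varepsilon^2 .$$

*Moreover, $|f_\theta(x)-K(x,X)\alpha|\le\frac32\sqrt{L+1}\,\varepsilon$ for $x\in Z$.*

**Proof.** By (6), (8) and Lemma 2(a,e),

$$f_\theta(x)=K(x,X)\alpha+J_0(x)\cdot E+O(P\rho\varepsilon).$$

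This proves the last claim. Put $v=JE$. Using (7) and (8), we also obtain

$$u=\mathbf K\alpha+v+e=JJ_0^\top\alpha+v+e',\qquad\|e\|_\infty,\|e'\|_\infty\le P\rho\varepsilon. \tag{11}$$

*Conditioning.* By (7), $\|J_{\mathcal C}-J_{0,\mathcal C}\|^2\le cP\rho^2$. By Lemma 2(e) and (6), $\|J_{0,\mathcal C}J_{0,\mathcal C}^\top-\mathbf K_{\mathcal C}\|\le cP\rho^2$. Thus for every $\mathcal C$,

$$J_{\mathcal C}J_{\mathcal C}^\top\preceq2\mathbf K_{\mathcal C}+\tfrac{c\nu}2I,\qquad\mathbf K_{\mathcal C}\preceq2J_{\mathcal C}J_{\mathcal C}^\top+\tfrac{c\nu}2I. \tag{12}$$

Recall that $c\nu=\max(\gamma,\lambda_0)$. For both kernels it follows that

$$\tilde H_{\mathcal C}\succeq\tfrac{c\nu}4I,\qquad J_{\mathcal C}J_{\mathcal C}^\top\preceq3\tilde H_{\mathcal C}.$$

In particular $\|w\|_A\le2\|w\|_\infty/\sqrt\nu$ for all $w$. Also $H_{ii}\le2(L+1)$, so Lemma 1 applies. Since $u=\kappa J\Delta+e'$,

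$$\|J_{\mathcal C}^\top\tilde H_{\mathcal C}^{-1}u_{\mathcal C}\|\le3\kappa\|\Delta\|+4\|e'\|_\infty/\sqrt\nu\le P .$$

Together with $|\ell_i'(t)|\le1+|t|$, this bounds $G$. The bound on $G^\circ$ follows from $\|\alpha\|_1\le a$.

*The comparison.* We decompose

$$\begin{aligned}E\cdot(\bar G-G^\circ)={}&v\cdot\big(\nabla\mathcal L(u)-\nabla\mathcal L(\mathbf K\alpha)\big)+\big((J-J_0)E\big)\cdot\big(\nabla\mathcal L(\mathbf K\alpha)+\zeta\alpha\big)\\&+\zeta\,v\cdot(Au-\alpha).\end{aligned}$$

Since $v=u-\mathbf K\alpha-e$ and subgradients are monotone, the first term is at least $-P\rho\varepsilon$. By (7), so is the second.

For the third term, write $u=H\alpha+v+w$. By (11), $w=e$ for the analytic kernel, and $w=e'+J(J_0-J)^\top\alpha$ for the empirical kernel. In the latter case Lemma 1 gives $J^\top AJ\preceq I$. So in both cases

$$\|w\|_A\le P\rho\varepsilon/\sqrt\nu+P\rho\le P\Pi^{-C_1}\varepsilon .$$

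Using Lemma 1 again,

$$\begin{aligned}v\cdot(Au-\alpha)&=\|v\|_A^2+v^\top Aw-v^\top(I-AH)\alpha\\&\ge\|v\|_A^2-\|v\|_A\big(\|w\|_A+a\sqrt\mu\big)\ge-\tfrac12\|w\|_A^2-\tfrac12a^2\mu .\end{aligned}$$

Adding the three estimates proves the lemma. ∎

### A.4. Proof of Theorem 1

*The kernel trajectory.* Define

$$\alpha_0=0,\qquad\alpha_{k+1}=\alpha_k-\eta_k\big(\nabla\mathcal L(\mathbf K\alpha_k)+\zeta\alpha_k\big),\qquad h_k=K(\cdot,X)\alpha_k .$$

By (ii), $\eta_k(L+2)\le\frac12$. For Lipschitz losses, $\|\nabla\mathcal L\|\le N^{-1/2}$. For the squared loss, $\|I-\eta_k(\zeta I+\mathbf K/N)\|\le1-\eta_k\zeta$. In both cases

$$\|\alpha_{k+1}\|\le(1-\eta_k\zeta)\|\alpha_k\|+\eta_kN^{-1/2},$$

so $\|\alpha_k\|\le a/\sqrt N$.

The sequence $h_k$ is subgradient descent in $\mathcal H$ on the $\zeta$-strongly convex objective (1), with subgradients of norm at most $P$. Therefore

$$\|h_{k+1}-f^*\|_{\mathcal H}^2\le(1-2\eta_k\zeta)\|h_k-f^*\|_{\mathcal H}^2+P\eta_k^2 .$$

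Strong convexity and $|\ell_i'(0)|\le1$ give $\|f^*\|_{\mathcal H}\le\sqrt{L+1}/\zeta$. Hence

$$\|h_k-f^*\|_\infty\le(L+1)\zeta^{-1}e^{-\zeta t_k}+P\Big(\sum_j\eta_j^2\Big)^{1/2}. \tag{13}$$

*The network trajectory.* Take $Z=\{x_1,\dots,x_N,x\}$ and $E_k=\kappa(\theta_k-\theta_0)-J_0^\top\alpha_k$. Then $E_0=0$ and $E_{k+1}=E_k-\eta_k(G_k-G_k^\circ)$. While $\|E_k\|\le\varepsilon$, Lemma 4 gives

$$\|E_{k+1}\|^2\le\|E_k\|^2+\eta_k\big(\mu/\zeta+P\Pi^{-C_1}\varepsilon^2\big)+P\eta_k^2+\xi_k,$$

where $\xi_k=-2\eta_kE_k\cdot(G_k-\bar G_k)$.

Set $\xi_k=0$ from the first index at which $\|E_k\|>\varepsilon$. Given the initialization, the $\xi_k$ are martingale differences with $|\xi_k|\le P\eta_k\varepsilon$. By the maximal Azuma inequality, with probability at least $1-\delta/2$, all their partial sums are at most $P\varepsilon(\sum_k\eta_k^2)^{1/2}$.

On this event, a first index with $\|E_k\|>\varepsilon$ would satisfy, by (i) and (ii),

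$$\|E_k\|^2\le\varepsilon^2\big(\tfrac12+P\Pi^{-C_1}+P\Pi^{-C_0/2}\big)<\varepsilon^2 .$$

So there is no such index, and all pairs $(\theta_k,\alpha_k)$ are admissible. The parameters converge because $\sum_k\eta_k\|G_k\|\le PT$. Lemma 4 and (13) give (4), with $7/4$ in place of $2$.

*Uniformity.* Replace $\Pi$ by $d\Pi$, so that $m\ge d$. With probability at least $1-\delta/4$, the initial first layer has norm at most $C\sqrt m$. Every admissible $f_\theta$ is then $C^L\sqrt m$-Lipschitz in $x$. By (2) and $0\le\mathcal T'\le1$, we also have $|f^*(x)-f^*(x')|\le P\|x-x'\|^{1/2}$.

Add to $Z$ a net of the sphere with mesh $(C^Lm)^{-C}$. Its log-cardinality is $O(d(L+\log m))\le P$. Passing from the net to the sphere costs at most $\varepsilon/4$. ∎

### A.5. Proof of Theorem 2

The right-hand side of (5) is upper semicontinuous with compact convex values, so local solutions exist (Aubin and Cellina, 1984, Chapter 2). An absolutely continuous function has derivative zero almost everywhere on its zero set. Applied to the preactivations, this gives $\dot u=\kappa J\dot\theta$ almost everywhere, for every allowed $J$. Thus the gap $\Psi(t)=\Phi(u_t)-\min\Phi$ satisfies

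$$-\dot\Psi=\|J^\top\nabla\Phi\|^2=\|\kappa\dot\theta\|^2. \tag{14}$$

In particular, solutions extend to all times.

Apply Lemmas 2–4 with

$$H=\mathbf K,\quad c=N,\quad\gamma=0,\quad a=1/\bar\zeta,\quad T=8\bar\zeta^{-1}\log m,\quad\Pi=(1+T)\bar\Pi\le\bar\Pi^4 .$$

Then $\mu=0$ and $\nu=\lambda_0/N$, and the hypotheses imply (6).

*Up to time $T$.* Let $\dot\alpha=-\nabla\mathcal L(\mathbf K\alpha)-\zeta\alpha$ with $\alpha_0=0$, and let $h_t=K(\cdot,X)\alpha_t$. As in A.4, $\|\alpha_t\|\le a/\sqrt N$. For the squared loss this uses $\zeta I+\mathbf K/N\succeq\bar\zeta I$.

The function $z\mapsto\Phi(\mathbf K^{1/2}z)$ is $\bar\zeta$-strongly convex, and $\mathbf K^{1/2}\alpha_t$ is its gradient flow. Hence $\|h_T-f^*\|_\infty\le Pm^{-8}$.

Let $E_t=\kappa(\theta_t-\theta_0)-J_0^\top\alpha_t$. While $\|E_t\|\le\varepsilon$, Lemma 4 gives $\frac{d}{dt}\|E_t\|^2\le P\Pi^{-C_1}\varepsilon^2$. Therefore $\|E_t\|\le\varepsilon/2$ on $[0,T]$.

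*After time $T$.* Freeze $\alpha$ at $\alpha_T$. At every time when the pair is admissible, (12) gives $JJ^\top\succeq\mathbf K/4$. Strong convexity then yields

$$\|\kappa\dot\theta\|^2\ge\tfrac14\|\mathbf K^{1/2}\nabla\Phi\|^2\ge\tfrac12\bar\zeta\,\Psi .$$

Also $\Psi(0)\le P$, because $u_0^\top\mathbf K^{-1}u_0\le\|u_0\|_\infty^2/\nu\le P$. By (14), $\Psi(T)\le Pm^{-4}$ and

$$-\tfrac{d}{dt}\sqrt\Psi\ge\sqrt{\bar\zeta/8}\ \|\kappa\dot\theta\| .$$

This is the usual Łojasiewicz estimate. It bounds the length of the path of $\kappa\theta$ after time $T$ by $Pm^{-2}\le\varepsilon/4$. Admissibility therefore persists for all time, and $\theta_t$ converges. Apply Lemma 4 to $(\theta_\infty,\alpha_T)$ to conclude. Uniformity follows as in A.4. ∎

### A.6. Proof of Theorem 3

**Part (a).** Let $N$ be the least even integer with $N\ge3c\zeta T$, so that $N\le4c\zeta T$. Let the inputs be the standard basis of $\mathbb R^N$, with equally many labels $+1$ and $-1$. By (2),

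$$\mathbf K=\lambda_0I+(L+1-\lambda_0)\mathbf 1\mathbf 1^\top,\qquad1\le\lambda_0\le L+1 .$$

The matrix $A$ commutes with permutations, so it is a scalar on $\mathbf 1^\perp$. That scalar is at most $\operatorname{tr}A/(N-1)\le c/(\lambda_0(N-1))$.

The recursion is affine. Taking expectations gives $\mathbb E\hat h_k=\phi_kN^{-1}K(\cdot,X)y$, where $\phi_0=0$ and

$$\phi_{k+1}=(1-\eta_k\omega)\phi_k+\eta_k,\qquad0<\omega\le\frac{\lambda_0}N+\frac{\zeta c}{N-1}\le\frac1T .$$

Thus $\phi_\infty\ge(1-e^{-\omega T})/\omega\ge(1-1/e)T$. The corresponding coefficient of $f^*$ is $(\zeta+\lambda_0/N)^{-1}\le T/2$. The difference is at least $T/8$.

Take $x=y/\sqrt N$. The terms $k\ge1$ in (2) are nonincreasing in $\varphi_0$. The term $k=0$ of $K(x,x_i)$ is at least $2^{-L}N^{-1/2}$ if $y_i=1$, and is nonpositive otherwise. Hence

$$N^{-1}K(x,X)y\ge2^{-L-1}N^{-1/2}.$$

Multiplying by $T/8$ proves (a).

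**Part (b).** Constants may now depend on $\zeta$. Write $F_\theta(x)=\sqrt{2/m}\sum_ja_j\sigma(w_j\cdot x)$ with $w_j=(p_j,q_j)$. Put $\tau=\sqrt{2/m}/\kappa$. The assumptions give $\tau\to0$ and $\vartheta/\tau\to0$.

*Step 1: coordinates.* At angle $\varphi$ the kernel equals $2(1-\varphi/\pi)\cos\varphi+\sin\varphi/\pi$. The eigenvalues of $\mathbf K$ are therefore $\lambda_0\sim2\vartheta/\pi$ and $4-\lambda_0$. Also

$$f^*(e_2)=\frac{K(e_2,x_+)-K(e_2,x_-)}{\lambda_0+2\zeta}\to0 .$$

Define $\psi\in\mathbb R^2$ by $\psi\cdot x_\pm=f_\theta(x_\pm)$, so that $\psi_2$ is the slope between the two inputs. Substitution in (5) gives

$$\Psi=\tfrac12k_1\psi_1^2+\tfrac12k_2\vartheta(\psi_2-\psi^*)^2,\qquad k_1\to1+\tfrac\zeta2,\quad k_2\to\pi\zeta,\quad\psi^*\to\tfrac1{\pi\zeta}. \tag{15}$$

Let $(r_+,r_-)=-\nabla\Phi(u)$, and set

$$\xi=r_+x_++r_-x_-=-\nabla_\psi\Psi,\qquad I(t)=\int_0^t\xi,\qquad V(t)=\int_0^t\|\xi\| .$$

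Fix a constant $R$ and consider times with $V(t)\le R$. Below, $o(1)$ is uniform over these times and over all solutions, in probability over the initialization. Constants in $O(\cdot)$ may depend on $R$, whereas $C$ does not.

Since $\mathbb E(F_{\theta_0}(x_+)-F_{\theta_0}(x_-))^2\le C\vartheta^2$ and $(1-\chi)\kappa\to0$, we have $\psi(0)=o(1)$. Hence $\Psi(0)=o(1)$, and (14) gives $\psi_1(t)=o(1)$.

*Step 2: motion of the neurons.* Let $n_j=1+|a_j(0)|+\|w_j(0)\|$. Outside the wedge $|p_j|\le|q_j|\tan\vartheta$, a neuron is active on both inputs or on neither. There,

$$\dot w_j=\tau a_j\xi\,\mathbf 1_{p_j>0},\qquad\dot a_j=\tau(w_j\cdot\xi)\,\mathbf 1_{p_j>0}. \tag{16}$$

We have $|r_++r_-|+\vartheta|r_\pm|\le C\|\xi\|$. So, inside the wedge as well,

$$|\dot a_j|\le C\tau\|\xi\|\|w_j\|,\qquad|\dot q_j|\le C\tau\|\xi\||a_j| .$$

The derivative of $(|p_j|-|q_j|\tan\vartheta)_+$ obeys the second bound too, because it vanishes almost everywhere in the wedge. By Grönwall's inequality, this quantity, $a_j$ and $q_j$ all change by $O(\tau n_j)$. The wedge has thickness $O(\vartheta n_j)$, so $p_j$ also changes by $O(\tau n_j)$.

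Call a neuron *regular* at time $t$ if it has not yet met the wedge. By (16), a regular neuron with $p_j(0)<0$ has not moved. One with $p_j(0)>0$ satisfies

$$w_j(t)-w_j(0)=\tau a_j(0)I+O(\tau^2n_j),\qquad a_j(t)-a_j(0)=\tau w_j(0)\cdot I+O(\tau^2n_j). \tag{17}$$

A neuron that is not regular has $|p_j(0)|=O(\tau n_j)$. For a unit vector $x$ and $0<\iota\le\frac12$, the bounded Gaussian density gives

$$\mathbb E\big[n_j^2\,\mathbf 1\{|w_j(0)\cdot x|\le\iota n_j\}\big]\le C\iota. \tag{18}$$

*Step 3: predictions.* The change in $f_\theta(x)$ is $2/(m\tau)$ times the sum of the changes in $a_j\sigma(w_j\cdot x)$. Each of these is $O(\tau n_j^2)$.

Fix $x\in\{x_+,x_-,e_2\}$. By (18), neurons that are not regular, or whose sign at $x$ changes, contribute $o(1)$. For the others, (17) and the law of large numbers give

$$f_{\theta_t}(x)=2\,\mathbb E\Big[\mathbf 1_{p>0}\big(\sigma(w\cdot x)\,w+\mathbf 1_{w\cdot x>0}\,x\big)\Big]\cdot I(t)+o(1),$$

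where $w=(p,q)$ is standard Gaussian. Evaluating the expectation,

$$\psi_1=2I_1+o(1),\qquad f_{\theta_t}(e_2)=I_1/\pi+I_2+o(1). \tag{19}$$

In particular $I_1=o(1)$.

*Step 4: the slope.* Apply (17) at the first time a neuron meets the wedge. Since $I_1=o(1)$ and $\vartheta=o(\tau)$, there is a deterministic sequence $\iota\to0$ with the following property. With probability tending to one, every neuron that is not regular has $|p_j(0)|\le\iota\tau n_j$.

A neuron's contribution to $\psi_2$ is at most $2|a_jq_j|/(m\tau)$ in absolute value. By (18), the neurons that are not regular contribute $o(1)$ in total. A regular neuron contributes exactly $2a_jq_j\mathbf 1_{p_j>0}/(m\tau)$. Using (17) and the law of large numbers,

$$\psi_2=2\,\mathbb E\big[\mathbf 1_{p>0}(q\,w\cdot I+I_2)\big]+o(1)=2I_2+o(1). \tag{20}$$

*Step 5: control for all time.* In (14), keep only the first-layer weights of the regular active neurons. Since $\frac2m\sum a_j^2=1+o(1)$ over these neurons,

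$$-\dot\Psi\ge\tfrac12\|\xi\|^2 .$$

By (15) and (20),

$$\vartheta\Psi/C\le\|\xi\|^2\le C\Psi,\qquad\|\xi\|^2\ge2\Psi-C\vartheta(1+V)^2 .$$

The last inequality gives $\Psi(t)\le e^{-t}\Psi(0)+C\vartheta(1+V(t))^2$. Up to time $t_*=\log(1/\vartheta)$, it follows that

$$V\le C\sqrt{\Psi(0)}+C\sqrt\vartheta\,(1+R)\,t_*=o(1).$$

Hence $\Psi(t_*)\le C\vartheta$. After $t_*$, the inequality $\|\xi\|^2\ge\vartheta\Psi/C$ gives $-\frac d{dt}\sqrt\Psi\ge\sqrt\vartheta\,\|\xi\|/C$. Therefore $V\le C$, with $C$ independent of $R$.

Choose $R$ larger than this constant. Then, with probability tending to one, all the estimates hold for every $t$. The gap $\Psi$ decays exponentially, so by (14) the parameters converge to a global minimizer. At the limit $\psi_2=\psi^*$, and (19) and (20) give

$$f_{\theta_\infty}(e_2)=\frac{\psi^*}2+o(1)=\frac1{2\pi\zeta}+o(1).$$

This proves (b). ∎
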